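# A Short Convergence Proof for Fuzzy c-Means Clustering of Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy c-Means (FCM) clustering can be run directly on persistence diagrams. The main theorem of Davies, Aspinall, Wilder and Tran-Thanh states that each limit point of its iterates is a local minimum or a saddle point of the cost. Their argument uses Zangwill's convergence theorem, which calls for compactness, strict descent and a closed update map. In this paper we prove the theorem from one identity, obtained by expanding a square. The proof needs none of those three properties and holds in every metric space. We also treat the membership formula exactly as they print it, without the squares of the traditional FCM update. For that variant the conclusion holds if a saddle point is any point that is not a local extremum, and fails if saddle points must be critical.

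## 1 Introduction

Persistence diagrams summarise the topology of a dataset across all scales. Davies et al. (2020) cluster them by alternating two steps: each diagram receives fractional memberships in the clusters, and each cluster centre moves to a weighted Fréchet mean. Their Theorem 1 carries the classical guarantee for FCM over to this setting. Diagram space looks like an obstacle to such a result, since it has no linear structure and its means need not be unique.

We show that its geometry can be left out of the proof. The membership update makes the product of membership and squared distance the same for every cluster. When we expand the cost around such memberships, the linear term therefore cancels. The resulting identity shows that the cost never increases, that limit points are critical, and that they are minima or saddle points. The centres enter only through the definition of a mean and the triangle inequality.

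### 1.1 Related work

**Euclidean convergence.** Bezdek (1980) analysed FCM with the theorem of Zangwill (1969), and Bezdek et al. (1987) corrected the conclusion to admit saddle points. Höppner and Klawonn (2003) and Gröll and Jäkel (2005) gave more direct treatments by eliminating the memberships from the cost. These rely on derivatives with respect to Euclidean centres. In comparison, our proof takes no derivatives.

**Alternating minimisation.** Bounding the limiting cost by the cost of a competitor, and then passing to a subsequence, is a standard device for block methods (Grippo and Sciandrone, 2000; Tseng, 2001). Step 1 of our proof is this device. It gives optimality in each block separately, which for nonsmooth functions is weaker than criticality, as $\max(x,y)$ shows at the origin. Those authors work in Euclidean space and assume differentiability or regularity of directional derivatives. Here the identity that gives descent also gives criticality.

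**Clustering persistence diagrams.** The closest work is the proof of Davies et al. (2020), which follows Bezdek. It builds a compact set from convex hulls over all matchings, argues for strict descent outside a solution set, and asserts that the update is closed. The last two steps need care. The mean is multivalued, and the solution set as written contains only strict local minima, so strict descent fails at a fixed saddle point such as the one in Section 4. We use none of these steps. For hard clustering, Marchese et al. (2017) and Cao et al. (2022) obtain convergence from the finiteness of the set of partitions, which is unavailable in the fuzzy case.

**Means of persistence diagrams.** Fréchet means of diagrams were studied by Mileyko et al. (2011) and Turner et al. (2014). They exist for every distribution on diagram space with finite second moment (Divol and Lacombe, 2021), so the iteration can always be run. The theorem takes a sequence of iterates as given, and its proof does not use this result.

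### 1.2 Our contributions

1. We give a self-contained proof of the convergence theorem, all of which is in Appendix A. It covers infinite diagrams, arbitrary choices among non-unique means, and centres that coincide with data.

2. We settle the other natural readings of the statement, concerning the exponent in the membership update and the meaning of "saddle point". The main proof does not depend on these supplements.

## 2 Topological preliminaries

A persistence diagram is a countable multiset of points above the diagonal $\Delta\subset\mathbb R^2$, together with infinitely many copies of each point of $\Delta$. The 2-Wasserstein distance is
$$W_2(\mathbb D,\mathbb D')=\inf_{\gamma}\Big(\sum_{x\in\mathbb D}\|x-\gamma(x)\|^2\Big)^{1/2},$$
where $\gamma$ ranges over the bijections $\mathbb D\to\mathbb D'$. It is a metric on $\mathscr D_{L^2}=\{\mathbb D: W_2(\mathbb D,\Delta)<\infty\}$. The main proof needs nothing else about diagrams.

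Let $f$ be a real function on a metric space with distance $\delta$. A point $z^*$ is *critical* if
$$f(z)\ge f(z^*)-o(\delta(z,z^*))\quad\text{as }z\to z^*.$$
This says that the local slope of $f$ vanishes (Ambrosio et al., 2005). For a differentiable function on an open Euclidean set it means $\nabla f(z^*)=0$. A *saddle point* is a critical point that is neither a local minimum nor a local maximum.

## 3 Algorithmic analysis

### 3.1 Clustering persistence diagrams

Fix $\mathbb D_1,\dots,\mathbb D_n\in\mathscr D_{L^2}$ and a number of clusters $c$. A *membership matrix* $R=(r_{jk})$ is a nonnegative $n\times c$ matrix whose rows sum to $1$. For centres $\mathbb M=(\mathbb M_1,\dots,\mathbb M_c)$ in $\mathscr D_{L^2}$, put
$$q_{jk}(\mathbb M)=W_2(\mathbb M_k,\mathbb D_j)^2,\qquad J(R,\mathbb M)=\sum_{j,k}r_{jk}^2\,q_{jk}(\mathbb M).$$
The distance $\delta$ between $(R,\mathbb M)$ and $(R',\mathbb M')$ is the largest of the numbers $|r_{jk}-r'_{jk}|$ and $W_2(\mathbb M_k,\mathbb M'_k)$. By the triangle inequality, the $q_{jk}$ and $J$ are continuous.

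The FCM updates are
$$r_{jk}=\Big(\sum_{l=1}^c\frac{q_{jk}(\mathbb M)}{q_{jl}(\mathbb M)}\Big)^{-1},\tag{1}$$
$$\mathbb M_k\in\operatorname*{arg\,min}_{\mathbb D}\ \sum_{j=1}^n r_{jk}^2\,W_2(\mathbb D,\mathbb D_j)^2.\tag{2}$$
If $\mathbb D_j$ coincides with one or more centres, we read (1) in the usual way: its membership is shared arbitrarily among those centres. With this convention, a membership matrix satisfies (1) exactly when
$$r_{j1}\,q_{j1}(\mathbb M)=\dots=r_{jc}\,q_{jc}(\mathbb M)\quad\text{for every }j.\tag{3}$$

Starting from any pair $(R^0,\mathbb M^0)$, obtain $\mathbb M^{t+1}$ from $R^t$ by (2), and then $R^{t+1}$ from $\mathbb M^{t+1}$ by (1). Ties may be broken in any way. As in Davies et al. (2020, Appendix A), the *iterates* are the pairs $(R^t,\mathbb M^t)$. The following theorem is proven in Appendix A.

**Theorem 1.** *If a subsequence of the iterates converges to $(R^*,\mathbb M^*)$, then this pair is a local minimum or a saddle point of $J$. Moreover, $R^*$ is a global minimiser of $J(\cdot,\mathbb M^*)$, and $\mathbb M^*$ is a global minimiser of $J(R^*,\cdot)$. The same holds with any metric space in place of $(\mathscr D_{L^2},W_2)$.*

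Like the original, this theorem concerns exact minimisers in (2) and does not assert that the whole sequence converges.

### 3.2 Other readings of the theorem

Davies et al. describe their membership update as the traditional one, and their descent argument invokes Bezdek's result that it minimises $J(\cdot,\mathbb M)$. That update is (1). Their displayed formula, however, has no squares:
$$r_{jk}=\Big(\sum_{l=1}^c\frac{W_2(\mathbb M_k,\mathbb D_j)}{W_2(\mathbb M_l,\mathbb D_j)}\Big)^{-1}.\tag{1'}$$
For this formula, with the same convention at zero distances, the outcome depends on what is asked of a saddle point.

**Proposition 2.** *Suppose that (1′) is used in place of (1).*

*(i) Every limit point of the iterates is a global minimum of $J$ or is not a local maximum. Hence it is a local minimum or a saddle point, provided that "saddle point" means only "not a local extremum".*

*(ii) There are four diagrams and two initial centres for which the iterates stay at a point that is not critical, and in particular is not a local minimum.*

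The squares are therefore necessary for the theorem in its usual meaning. Part (i) is proven in Appendix B and part (ii) in Section 4.

One could also ask more of a critical point, namely that the cost has no first-order change of either sign. On diagram space this holds too, as we show in Appendix B.

**Proposition 3.** *On $\mathscr D_{L^2}$, every limit point in Theorem 1 satisfies $|J(R,\mathbb M)-J(R^*,\mathbb M^*)|=O(\delta^2)$ as the distance $\delta$ between the two pairs tends to $0$.*

## 4 Examples

For $|x|\le4$, let $P(x)$ be the diagram whose only off-diagonal point is $(0,100+x)$. These diagrams behave like points of a line: $W_2(P(x),P(x'))=|x-x'|$, and the unique weighted Fréchet mean of diagrams $P(x_j)$ is $P(\bar x)$, where $\bar x$ is the weighted average of the $x_j$. The details are in Appendix C.

**Saddle points occur.** As in the Euclidean case (Bezdek et al., 1987), they cannot be dropped from Theorem 1. Take the data $P(-1),P(1)$, with both centres at $P(0)$ and all memberships $\frac12$. This pair is fixed by the updates and has cost $1$. Now move the centres to $P(-s),P(s)$, and give each diagram membership $\frac{1+s}2$ in the nearer one. For $0<s<1$ the cost is $(1-s^2)^2<1$, so the fixed pair is not a local minimum.

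**The squares are needed.** Take the data $P(-4),P(-1),P(1),P(4)$ and the centres $P(-2),P(2)$. The distances from the data to the two centres are $(2,6),(1,3),(3,1),(6,2)$, so (1′) gives the rows
$$\big(\tfrac34,\tfrac14\big),\quad\big(\tfrac34,\tfrac14\big),\quad\big(\tfrac14,\tfrac34\big),\quad\big(\tfrac14,\tfrac34\big).$$
The weights for the second centre are proportional to $1,1,9,9$. Since $(-4-1+9+36)/20=2$, update (2) fixes this centre, and by symmetry it fixes the first. The iterates are thus constant. Yet replacing the second row by $(\frac34+s,\frac14-s)$ changes $J$ by $-3s+10s^2$, so the point is not critical. This proves Proposition 2(ii).

## 5 Conclusion

The convergence guarantee for FCM on persistence diagrams comes from the quadratic dependence of the cost on the memberships. Once the membership update is written as (3), expanding a square and taking one limit prove it. The same argument applies in any metric space where the weighted means exist.

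## A Convergence of the FCM iterates

**Lemma 4.** *Suppose that $(R',\mathbb M')$ satisfies (3). For any pair $(R,\mathbb M)$, writing $h_{jk}=r_{jk}-r'_{jk}$,*
$$J(R,\mathbb M)=J(R',\mathbb M)+\sum_{j,k}h_{jk}^2\,q_{jk}(\mathbb M)+2\sum_{j,k}r'_{jk}h_{jk}\big(q_{jk}(\mathbb M)-q_{jk}(\mathbb M')\big).\tag{4}$$
*In particular, $R'$ minimises $J(\cdot,\mathbb M')$.*

*Proof.* Expanding $r_{jk}^2=(r'_{jk}+h_{jk})^2$ gives (4) without the terms in $q_{jk}(\mathbb M')$. Those terms sum to zero in each row, because $r'_{jk}q_{jk}(\mathbb M')$ does not depend on $k$ and $\sum_k h_{jk}=0$. For the last claim, set $\mathbb M=\mathbb M'$. ∎

*Proof of Theorem 1.* Write $J^*=J(R^*,\mathbb M^*)$. The iterates with $t\ge1$ satisfy (3), so by continuity $(R^*,\mathbb M^*)$ does too. By Lemma 4, $R^*$ minimises $J(\cdot,\mathbb M^*)$.

**Step 1: the centres are optimal.** For every $t$ and every $\mathbb M$, Lemma 4 and then (2) give
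$$J(R^{t+1},\mathbb M^{t+1})\le J(R^t,\mathbb M^{t+1})\le J(R^t,\mathbb M).\tag{5}$$
Taking $\mathbb M=\mathbb M^t$ shows that the costs of the iterates never increase. A subsequence of them tends to $J^*$, so all are at least $J^*$. Hence (5) gives $J^*\le J(R^t,\mathbb M)$, and passing to the limit along the subsequence yields
$$J^*\le J(R^*,\mathbb M)\quad\text{for every }\mathbb M.\tag{6}$$

**Step 2: the limit is critical.** Let $(R,\mathbb M)$ be at distance $\delta$ from $(R^*,\mathbb M^*)$, and put $\rho=\max_{j,k}W_2(\mathbb M_k^*,\mathbb D_j)$. By the triangle inequality, $|q_{jk}(\mathbb M)-q_{jk}(\mathbb M^*)|\le\delta(2\rho+\delta)$. Apply (4) with $(R',\mathbb M')=(R^*,\mathbb M^*)$. The first term is at least $J^*$ by (6), and the second is nonnegative. In the third, $|h_{jk}|\le\delta$ and $\sum_{j,k}r^*_{jk}=n$. Therefore
$$J(R,\mathbb M)\ge J^*-2n(2\rho+\delta)\,\delta^2,$$
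so $(R^*,\mathbb M^*)$ is critical.

**Step 3: the limit is a minimum or a saddle point.** If $J^*=0$, the limit is a global minimum. The same is true if $c=1$, by (6), since there is then only one membership matrix. Otherwise choose $j,k$ with $r^*_{jk}q_{jk}(\mathbb M^*)>0$. Keep the centres fixed and move an amount $0<s\le r^*_{jk}$ from entry $(j,k)$ to another entry of row $j$. By (4), the cost rises by at least $s^2q_{jk}(\mathbb M^*)>0$. As $s$ can be arbitrarily small, the limit is not a local maximum. Being critical, it is a local minimum or a saddle point. ∎

*Remark.* The theorem also holds if one records the pairs $(R^t,\mathbb M^{t+1})$ instead. By (5) their costs interlace with those of the iterates, so (6) follows as before, and by (4)
$$\sum_{j,k}(r^t_{jk}-r^{t+1}_{jk})^2q_{jk}(\mathbb M^{t+1})=J(R^t,\mathbb M^{t+1})-J(R^{t+1},\mathbb M^{t+1})\to0.$$
Along a convergent subsequence the $q_{jk}(\mathbb M^{t+1})$ are bounded, so $(r^t_{jk}-r^{t+1}_{jk})\,q_{jk}(\mathbb M^{t+1})\to0$ and the limit satisfies (3). Steps 2 and 3 use only (3) and (6).

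## B Proofs for the other readings

*Proof of Proposition 2(i).* Update (1′) says that $r_{jk}W_2(\mathbb M_k,\mathbb D_j)$ does not depend on $k$, and this property passes to a limit point $(R^*,\mathbb M^*)$. If $c=1$, every iterate with $t\ge1$ is a global minimum, and so is the limit. A limit of cost zero is also a global minimum. Otherwise some row $j$ has $r^*_{jk}W_2(\mathbb M^*_k,\mathbb D_j)>0$ for one $k$, and hence for all $k$. We may then replace $(r^*_{j1},r^*_{j2})$ by $(r^*_{j1}+s,\,r^*_{j2}-s)$ for small $s$ of either sign. The cost is a quadratic in $s$ with positive leading coefficient, so it has no local maximum at $s=0$. ∎

*Proof of Proposition 3.* We first show that if $w_j\ge0$ and $\mathbb A$ minimises $F=\sum_jw_jW_2(\cdot,\mathbb D_j)^2$, then
$$F(\mathbb B)\le F(\mathbb A)+\Big(\sum_jw_j\Big)W_2(\mathbb A,\mathbb B)^2\quad\text{for every }\mathbb B\in\mathscr D_{L^2}.\tag{7}$$
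Inequalities of this kind are known in nonnegatively curved spaces (Ohta, 2012). We prove this one directly, with the centroid computation used by Turner et al. (2014).

We may assume that the weights are positive and sum to $1$. Given $\varepsilon>0$, choose bijections $\gamma_j:\mathbb A\to\mathbb D_j$ with $\sum_{j,y}w_j\|y-\gamma_j(y)\|^2\le F(\mathbb A)+\varepsilon^2$. Put
$$b(y)=\sum_jw_j\gamma_j(y),\qquad V=\sum_{j,y}w_j\|b(y)-\gamma_j(y)\|^2.$$
Write $\|\cdot\|_{\mathbb A}$ for the $\ell^2$ norm over $y\in\mathbb A$. Every map $\eta:\mathbb A\to\mathbb R^2$ satisfies
$$\sum_{j,y}w_j\|\eta(y)-\gamma_j(y)\|^2=V+\|\eta-b\|_{\mathbb A}^2.$$
Taking $\eta=\mathrm{id}$ gives $V+\|\mathrm{id}-b\|_{\mathbb A}^2\le F(\mathbb A)+\varepsilon^2$. In particular the points $b(y)$, with the diagonal added, form a diagram in $\mathscr D_{L^2}$. Matching $b(y)$ to $\gamma_j(y)$ shows that $F$ is at most $V$ there, so $F(\mathbb A)\le V$ and hence $\|\mathrm{id}-b\|_{\mathbb A}\le\varepsilon$. For any bijection $\eta:\mathbb A\to\mathbb B$ we now have
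$$F(\mathbb B)\le V+\|\eta-b\|_{\mathbb A}^2\le F(\mathbb A)+\varepsilon^2+\big(\|\eta-\mathrm{id}\|_{\mathbb A}+\varepsilon\big)^2.$$
Letting $\varepsilon\to0$ and taking the infimum over $\eta$ proves (7).

By (6), each $\mathbb M_k^*$ minimises $F$ for the weights $w_j=(r^*_{jk})^2$. Summing (7) over $k$ gives $0\le J(R^*,\mathbb M)-J^*\le n\delta^2$. In (4) with $(R',\mathbb M')=(R^*,\mathbb M^*)$, the other two terms are also $O(\delta^2)$, by the estimates in Step 2. ∎

## C Details of the examples

For $|x|\le4$, the point $p_x=(0,100+x)$ is more than $60$ from the diagonal. Matching $p_x$ to $p_{x'}$ is therefore optimal, and $W_2(P(x),P(x'))=|x-x'|$.

Let $F=\sum_jw_jW_2(\cdot,P(x_j))^2$, with positive weights summing to $1$, and suppose that $F(\mathbb B)\le F(P(\bar x))$. Then $\mathbb B$ is within $8$ of some $P(x_j)$, and so within $16$ of all of them. Consider any bijection $\mathbb B\to P(x_j)$ whose squared displacements sum to less than $20^2$. The point sent to $p_{x_j}$ is more than $40$ from the diagonal, and every other point of $\mathbb B$ is less than $20$ from it. So the same point $y$ is sent to $p_{x_j}$ for every $j$ and every such bijection.

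Let $e$ be the sum of the squared distances to the diagonal of the remaining points of $\mathbb B$. Then
$$F(\mathbb B)\ge e+\sum_jw_j\|y-p_{x_j}\|^2=e+\|y-p_{\bar x}\|^2+F(P(\bar x)).$$
Hence $e=0$ and $y=p_{\bar x}$, so $\mathbb B=P(\bar x)$. Thus $P(\bar x)$ is the unique minimiser of $F$.
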